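# Sparse and nearly optimal coarse spaces at every rank for row and column diagonally dominant M-matrices, with application to Hessian preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sparse coarse spaces can approximate the inverse of a diagonally dominant M-matrix almost as well as its singular vectors do. Let $A$ be a nonsingular $n\times n$ M-matrix, symmetric or not, that is diagonally dominant by rows and by columns. Suppose that $A^{-1}$ has $k\ge1$ singular values above $t>0$, and put $L=\ln(3n\|A^{-1}\|/t)$. Then there is a prolongator with $O(kL^2)$ columns and $O(n\log^3 n)$ nonzero entries whose range approximates every $A^{-1}f$ within $O(L^2t)\|f\|$. For symmetric $A$, the Galerkin solution operator is within $O(L^3t)$ of $A^{-1}$. The constants are absolute, and nothing is assumed about the graph of $A$. We deduce nearly optimal two-level bounds for the reduced Hessian of distributed optimal control, and multilevel bounds when the coarsest level resolves the regularization. These are existence results: we do not bound the setup cost or prove that the coarse matrices are sparse.

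**Keywords:** algebraic multigrid, strong approximation property, PDE-constrained optimization, M-matrices, low-rank approximation

## 1 Introduction

This work determines, up to logarithmic factors, how accurate a sparse algebraic coarse space of a given dimension can be. The question comes from Hessian preconditioning. Barker and Drăgănescu [1] carried the multilevel preconditioner of [2] over to algebraic multigrid (AMG). Their analysis requires the coarse solution operators to approximate the fine one in the $L^2$ operator norm. They note that most AMG methods lack this strong approximation property, and they leave open when an algebraic hierarchy can behave like a geometric one.

Singular vectors provide the benchmark. If the solution operator has $k$ singular values above $t$, then accuracy $t$ requires dimension $k$. The leading singular vectors attain this, but they form a dense prolongator with $nk$ entries.

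Sparse substitutes are known for uniformly elliptic equations on Euclidean domains [3, 4, 5, 6] and for networks that resemble such domains at large scales [7]. Their analysis uses decay estimates or local approximation of harmonic functions, with constants that depend on the geometry, the coefficient contrast and the convection [8]. For instance, the recent estimate of [9] uses on the order of $(\sqrt{\text{contrast}}\,\log(1/H))^{d-1}$ functions per patch of size $H$. Spectral enrichment [10] handles high contrast by adding local eigenfunctions and enlarging the patches. In the algebraic setting, Hu and Vassilevski [11] obtain strong approximation by modifying an aggregation space. Their exact modification is dense, and the sparsity of its polynomial approximations depends on how fast graph neighborhoods grow.

We show that sign conditions alone suffice. Let $A$ be a nonsingular M-matrix that is diagonally dominant by rows and columns, and let $k,t,L$ be as in the abstract. Theorem 1 gives a prolongator with

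$$O(kL^2)\ \text{columns},\qquad O(n\log^3n)\ \text{nonzeros},\qquad \text{approximation error }O(L^2t).$$

This holds at every rank $k$, and $A$ may be dense or nonsymmetric. For symmetric $A$ the Galerkin error is $O(L^3t)$. For upwind discretizations of diffusion with incompressible convection, the resulting bounds depend on neither the upper bound of the coefficient nor the velocity. When the contrast is bounded and there is no convection, the geometric constructions above have smaller logarithmic factors.

The proof uses no cutoff functions or decay estimates. It has three steps.

1. We interpolate from $O(kL)$ random nodes, with weights dominated in expectation by a Markov kernel. This is related to the Lyons–Sullivan discretization of harmonic functions [12]. Leverage score sampling [13] and an entropy estimate take the place of the Harnack inequality.
2. We show that each node needs only $O(\log n)$ solution directions to be reproduced exactly. This combines Kato's inequality [14] with a volume argument of Aleksandrov type, for a potential from semidiscrete optimal transport [15].
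3. We sparsify all rows with one randomly tilted proximal map. We count nonzeros by Stein's identity [16], as is done for the lasso [17], and bound the error by a distance to a subdifferential, as in [18]. Convexity then controls the energy of the error.

Section 2 states the problem and Section 3 recalls the preconditioners. Section 4 contains the theorems and their proofs. Examples follow in Section 5 and conclusions in Section 6.

## 2 The optimization problem

We consider the discrete distributed control problem

$$\min_{y,u\in\mathbb R^n}\ \tfrac12\|y-y_d\|^2+\tfrac\beta2\|u\|^2\quad\text{subject to}\quad Ay=u,$$

with $\beta>0$. The mass matrices are identities, as for lumped masses on a uniform grid after scaling. With $K=A^{-1}$, the reduced Hessian is

$$G=K^TK+\beta I .$$

**Assumption 1.** The matrix $A\in\mathbb R^{n\times n}$, $n\ge2$, is nonsingular. Its off-diagonal entries are nonpositive, and all its row sums and column sums are nonnegative.

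This assumption is in force throughout, and it also holds for $A^T$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change from line to line. The singular values of $K$ are $\sigma_1\ge\dots\ge\sigma_n$, and

$$k(t)=\#\{i:\sigma_i>t\}.$$

It is convenient to view $A$ as a network. Let $V=\{1,\dots,n\}$ and $V_0=V\cup\{0\}$. Put $\omega_{vw}=-A_{vw}$ for distinct $v,w\in V$, and $\omega_{vv}=0$. Let $\omega_{v0}$ be the sum of row $v$ and $\omega_{0v}$ the sum of column $v$. These weights are nonnegative, and inflow equals outflow at every node. Hence

$$\sum_{v,w\in V_0}\omega_{vw}(\phi_w-\phi_v)=0\quad\text{for every function }\phi\text{ on }V_0. \tag{1}$$

For $X\in\mathbb R^{n\times p}$ and $F=AX$, denote the rows by $x_v$ and $f_v$. Set $x_0=0$ and $f_0=-\sum_{v\in V}f_v$. By (1),

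$$f_v=\sum_{w\in V_0}\omega_{vw}(x_v-x_w)\quad(v\in V_0),\qquad \operatorname{tr}X^TAX=\frac12\sum_{v,w\in V_0}\omega_{vw}\|x_v-x_w\|^2. \tag{2}$$

In particular, $x^TAx\ge0$ for all $x\in\mathbb R^n$.

## 3 Preconditioning the Hessian

We recall the preconditioners of [1, 2] in the form needed below.

### 3.1 Two-level preconditioner

Let $P$ be a control prolongator of full column rank, and let $\Pi$ be the orthogonal projector onto its range. For symmetric $A$ we also use $P$ for the states. Otherwise we coarsen only the controls, so that the coarse Hessian is the compression of $G$. Lifted to the fine level, the coarse solution operator is

$$K_P=\begin{cases}P(P^TAP)^{-1}P^T,& A=A^T,\\ K\Pi,& A\ne A^T.\end{cases} \tag{3}$$

It depends only on the range of $P$. The two-level preconditioner equals the coarse Hessian on that range and $\beta I$ on its orthogonal complement. That is,

$$T=K_P^TK_P+\beta I. \tag{4}$$

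### 3.2 Multilevel preconditioner

Let $\mathbb R^n=U_0\supseteq U_1\supseteq\dots\supseteq U_{\ell-1}$, with orthogonal projectors $\Pi_j$. Let $K_j$ be the matrix (3) for $U_j$, and let $G_j$ be the restriction of $K_j^TK_j+\beta I$ to $U_j$. An operator $X$ on $U_{j+1}$ is extended to $U_j$ by

$$\mathcal E_j(X)=X\Pi_{j+1}+\beta^{-1}(I-\Pi_{j+1}).$$

With $\mathcal N_j(X)=2X-XG_jX$, the preconditioner $W_0\approx G^{-1}$ is defined by

$$W_{\ell-1}=G_{\ell-1}^{-1},\qquad W_j=\mathcal N_j(\mathcal E_j(W_{j+1}))\quad(0<j<\ell-1),\qquad W_0=\mathcal E_0(W_1).$$

Quality is measured by the spectral distance between symmetric positive definite operators,

$$d_\sigma(X,Y)=\sup_{u\ne0}\,\bigl|\ln u^TXu-\ln u^TYu\bigr|.$$

We use three facts from [2], also stated in [1].

* **(S1)** $d_\sigma$ is a metric, and $d_\sigma(X^{-1},Y^{-1})=d_\sigma(X,Y)$.
* **(S2)** $d_\sigma(\mathcal E_j(X),\mathcal E_j(Y))\le d_\sigma(X,Y)$.
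* **(S3)** If $d_\sigma(X,G_j^{-1})<0.4$, then $\mathcal N_j(X)$ is positive definite and $d_\sigma(\mathcal N_j(X),G_j^{-1})\le2\,d_\sigma(X,G_j^{-1})^2$.

## 4 Analysis

The main result is Theorem 1. Throughout this section we fix $0<t<\sigma_1$ and set

$$k=k(t),\qquad L=\ln(3n\sigma_1/t),\qquad J=\lceil192L\rceil,\qquad R=(I+tA)^{-1}.$$

By Assumption 1, $R$ is entrywise nonnegative with row and column sums at most one. Thus $\|R\|\le1$. For integers $s\ge0$,

$$I-R^s=t(R+\dots+R^s)A,\qquad\text{so}\qquad\|(I-R^s)K\|\le st. \tag{5}$$

### 4.1 Interpolation from few nodes

The first lemma concerns a walk with transition matrix $R$, conditioned on both endpoints. Unless the conditioning event is very unlikely, most of its occupation measure lies below one fixed measure of mass $2k$.

**Lemma 1.** *We have $\|R^J\|_F^2\le k+1$. Moreover, there are $\tau_i\ge0$ with $\sum_i\tau_i=k$ such that, whenever $\zeta=(R^{2J})_{vw}>0$, the probability vector*

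$$\mu(i)=\frac1{J\zeta}\sum_{s=J+1}^{2J}(R^s)_{vi}(R^{2J-s})_{iw}$$

*satisfies $\sum_i(\mu(i)-2\tau_i)_+\le 8J^{-1}\ln(1/\zeta)$.*

*Proof.* On a subspace of codimension $k$ we have $t\|Ax\|\ge\|x\|$, and there

$$\|(I+tA)x\|^2\ge\|x\|^2+t^2\|Ax\|^2\ge2\|x\|^2 .$$

So at most $k$ singular values of $R$ exceed $2^{-1/2}$. Hölder's inequality for Schatten norms gives

$$\|R^J\|_F^2\le\sum_i\sigma_i(R)^{2J}\le k+n2^{-J}\le k+1.$$

Let $Q$ be the orthogonal projector onto $k$ leading right singular vectors of $R$, and put $\tau_i=Q_{ii}$. Every unit vector $y$ satisfies

$$\|Ry\|^2\le1-\tfrac12\|(I-Q)y\|^2,\qquad (Qy)_i^2\le\tau_i. \tag{6}$$

Write $p_s(i)=(R^s)_{vi}$, $q_s(i)=(R^{2J-s})_{iw}$ and $\mu_s=p_sq_s/\zeta$. Choose a path $v=i_0,i_1,\dots,i_{2J}=w$ with probability $\zeta^{-1}\prod_sR_{i_{s-1}i_s}$. The pair $(i_{s-1},i_s)$ has law $p_{s-1}(i)R_{ii'}q_s(i')/\zeta$. The positive random variables $h_s=(p_s(i_s)/q_s(i_s))^{1/2}$ therefore satisfy

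$$\mathbb E\,\frac{h_s}{h_{s-1}}=\sum_{i,i'}\sqrt{\mu_{s-1}(i)}\,R_{ii'}\sqrt{\mu_s(i')}\le\|R\sqrt{\mu_s}\|.$$

Also $h_{2J}/h_0=\zeta$. Put $r_s=(I-Q)\sqrt{\mu_s}$. By Jensen's inequality and (6),

$$\ln\zeta=\sum_{s=1}^{2J}\mathbb E\ln\frac{h_s}{h_{s-1}}\le\sum_{s=1}^{2J}\ln\|R\sqrt{\mu_s}\|\le-\frac14\sum_{s=1}^{2J}\|r_s\|^2 .$$

Finally, (6) gives $\mu_s(i)\le2\tau_i+2r_s(i)^2$. Averaging over $J<s\le2J$ proves the claim. ∎

Below, $|\Theta|$ denotes the entrywise absolute value, and inequalities between matrices are entrywise.

**Lemma 2.** *There are a random set $\Gamma\subseteq V$ and a random $n\times n$ matrix $\Theta$, whose columns outside $\Gamma$ vanish, such that:*

*(a) $\mathbb E\,\#\Gamma\le96Jk$;*

*(b) $\mathbb E\|(I-\Theta)KF\|_F\le9Jt\|F\|_F$ for every fixed matrix $F$;*

*(c) $\mathbb E|\Theta|\le\sum_{s\ge1}\gamma_sR^s$, where $\gamma_s\ge0$ and $\sum_ss\gamma_s\le8J$.*

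*Proof.* With $e_i$ the coordinate vectors, put

$$\pi_i=\min\{1,\ 32(\tau_i+\|R^Je_i\|^2)\}.$$

Then $\pi_i>0$ and $\sum_i\pi_i\le96k$. Let $\Lambda$ be diagonal with independent entries, where $\Lambda_{ii}=1/\pi_i$ with probability $\pi_i$ and $\Lambda_{ii}=0$ otherwise. Define

$$\bar R=\frac1J\sum_{s=J+1}^{2J}R^s,\qquad B=\frac1J\sum_{s=J+1}^{2J}R^s(I-\Lambda)R^{2J-s}.$$

Write $B=B'+B''$, where $B'$ keeps the entries at which $(R^{2J})_{vw}\ge e^{-J/64}$.

*Entrywise bounds.* In the notation of Lemma 1,

$$B_{vw}=\zeta\sum_i\mu(i)(1-\Lambda_{ii}),$$

and $B_{vw}=0$ if $\zeta=0$. Split $\mu=\min(\mu,2\tau)+(\mu-2\tau)_+$. The first part contributes to the sum a centered variable with variance at most $\sum_{i:\pi_i<1}2\tau_i\mu(i)/\pi_i\le1/16$. Since $\mathbb E|1-\Lambda_{ii}|\le2$, Lemma 1 gives

$$\mathbb E|B_{vw}|\le\zeta\min\Bigl\{2,\ \frac14+\frac{16}J\ln\frac1\zeta\Bigr\}.$$

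Consequently,

$$\mathbb E|B'|\le\tfrac12R^{2J},\qquad \mathbb E\|B''\|\le2n^2e^{-J/64}\le\frac t{4\sigma_1}. \tag{7}$$

*Norm bounds.* For $s\ge J$ and a fixed matrix $Y$ with rows $y_i$,

$$\mathbb E\|R^s(I-\Lambda)Y\|_F^2=\sum_i\frac{1-\pi_i}{\pi_i}\|R^se_i\|^2\|y_i\|^2\le\frac1{32}\|Y\|_F^2. \tag{8}$$

Together with (7), this yields $\mathbb E\|B'Y\|_F\le\frac12\|Y\|_F$. Next, put

$$D=I-\bar R\Lambda-B'=(I-R^{2J})-\frac1J\sum_{s=J+1}^{2J}R^s\Lambda(I-R^{2J-s})+B''.$$

By (5), (7) and (8),

$$\mathbb E\|DKF\|_F\le\bigl(2J+\tfrac54J+\tfrac14\bigr)t\|F\|_F\le4Jt\|F\|_F.$$

*Iteration.* Take independent copies $\Lambda_1,\dots,\Lambda_J$, with associated matrices $B'_r$ and $D_r$. Let $\Gamma$ be the union of the supports of the $\Lambda_r$, and set

$$\Theta=\sum_{r=1}^JB_1'\cdots B_{r-1}'\bar R\Lambda_r .$$

Part (a) is immediate. Since $\bar R\Lambda_r=I-B_r'-D_r$, telescoping gives

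$$I-\Theta=\sum_{r=1}^JB_1'\cdots B_{r-1}'D_r+B_1'\cdots B_J'.$$

By independence, $\mathbb E\|(I-\Theta)KF\|_F\le(8Jt+2^{-J}\sigma_1)\|F\|_F$, which proves (b). Independence and (7) also give

$$\mathbb E|\Theta|\le\sum_{r\ge1}2^{1-r}R^{2J(r-1)}\bar R.$$

This proves (c), because $\sum_{r\ge1}2^{1-r}\,2Jr=8J$. ∎

### 4.2 Local dimension of families of solutions

From now on $g$ denotes a standard Gaussian vector in $\mathbb R^p$. The next lemma is a standard fact of semidiscrete optimal transport [15]. We include a proof that allows repeated points.

**Lemma 3.** *For any points $x_v\in\mathbb R^p$, $v\in V_0$, there are numbers $\phi_v$, with $\phi_0=0$, such that each cell*

$$\mathcal C_v=\{\xi:\ \xi\cdot(x_w-x_v)\le\phi_w-\phi_v\ \text{ for all }w\in V_0\}$$

*satisfies $\Pr(g\in\mathcal C_v)\ge1/(n+1)$.*

*Proof.* Consider the continuous function

$$\phi\mapsto\mathbb E\max_v(g\cdot x_v-\phi_v)+\frac1{n+1}\sum_v\phi_v.$$

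It is unchanged when a constant is added to $\phi$, and it is at least the mean of $\phi$ minus its minimum. So it has a minimizer with $\phi_0=0$. Lowering $\phi_v$ by $\varepsilon$ raises the maximum by at most $\varepsilon$, and does so only when term $v$ is within $\varepsilon$ of the maximum. By minimality, that event has probability at least $1/(n+1)$. Let $\varepsilon\to0$. ∎

**Lemma 4.** *Let $X=KF$ have rows $x_v$. There are numbers $b_{vw}\ge0$ with the following properties.*

*(a) For all $s\ge1$,*

$$\sum_{v,w\in V}(R^s)_{vw}b_{vw}\le Cst\sqrt{n\log n}\,\|F\|_F.$$

*(b) For each $v\in V$ and each $\Gamma\subseteq V$, there is a space $Z_v$, spanned by at most $C\log n$ of the vectors $x_w$, $w\in\Gamma$, such that*

$$\operatorname{dist}(x_w,Z_v)\le14\,b_{vw}\qquad\text{for all }w\in\Gamma.$$

*Proof.* Apply Lemma 3 and let $\xi_v=\mathbb E[g\mid g\in\mathcal C_v]$. Jensen's inequality gives

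$$e^{\|\xi_v\|^2}\le\mathbb E[e^{\xi_v\cdot g}\mid g\in\mathcal C_v]\le(n+1)e^{\|\xi_v\|^2/2}.$$

Thus $\|\xi_v\|\le\nu:=\sqrt{2\ln(n+1)}$. For $v,w\in V_0$, the affine function

$$\psi_{vw}(\xi)=\phi_w-\phi_v-\xi\cdot(x_w-x_v)$$

is nonnegative on $\mathcal C_v$. Define $b_{vw}=\psi_{vw}(\xi_v)$, its conditional mean on that cell.

(a) Put $\Sigma=\sum_{v\in V}\|f_v\|\le\sqrt n\|F\|_F$. By (1) and (2),

$$\sum_{v,w\in V_0}\omega_{vw}b_{vw}=\sum_{v\in V_0}\xi_v\cdot f_v\le2\nu\Sigma.$$

For $v\in V$ we have $(A\phi)_v=\xi_v\cdot f_v-\sum_w\omega_{vw}b_{vw}$. Hence $\|A\phi\|_1\le3\nu\Sigma$.

Complete each row of $R^s$ to a probability vector by assigning the missing mass to node $0$. Since $\phi_0=0$, $x_0=0$ and $b_{v0}\ge0$,

$$\sum_{w\in V}(R^s)_{vw}b_{vw}\le-((I-R^s)\phi)_v+\xi_v\cdot((I-R^s)X)_v.$$

The factor $t(R+\dots+R^s)$ in (5) is nonnegative with column sums at most $st$. Summing over $v$ therefore gives at most $st(\|A\phi\|_1+\nu\Sigma)\le4st\nu\Sigma$.

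(b) If $b_{vw}=0$, then $\psi_{vw}$ vanishes on a set of positive measure, so $x_w=x_v$. For the other $w\in\Gamma$, put $z_w=(x_w-x_v)/b_{vw}$. Select $w_1,w_2,\ldots$ for as long as some $z_w$ lies at distance greater than $7$ from the span of those already selected.

Suppose that $m=\lceil\ln(2n+2)\rceil$ selections are made. The Gaussian vector $(\psi_{vw_i}(g)/b_{vw_i})_{i\le m}$ has the Gram matrix of the $z_{w_i}$ as its covariance. Its density is thus at most $(7\sqrt{2\pi})^{-m}$. Conditionally on $g\in\mathcal C_v$, its coordinates are nonnegative with mean one. By Markov's inequality, it lies in the simplex

$$\{y\in\mathbb R^m:\ y\ge0,\ \textstyle\sum_iy_i\le2m\}$$

with unconditional probability at least $1/(2n+2)$. The simplex has volume $(2m)^m/m!\le(2e)^m$. It follows that

$$\frac1{2n+2}\le\Bigl(\frac{2e}{7\sqrt{2\pi}}\Bigr)^m<e^{-m},$$

a contradiction.

So the selection stops after fewer than $m$ steps. With $Z'=\operatorname{span}\{x_{w_i}\}$, we obtain

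$$\operatorname{dist}(x_w,Z'+\mathbb Rx_v)\le7b_{vw}\qquad(w\in\Gamma).$$

If $b_{vw}=0$ for some $w\in\Gamma$, add that $x_w=x_v$ to $Z'$, and we are done. Otherwise choose scalars $\theta_w$ with $\operatorname{dist}(x_w/b_{vw}-\theta_wx_v,Z')\le7$. If all of them vanish, take $Z_v=Z'$. If not, let $w_*$ maximize $|\theta_w|$. Then

$$\frac{x_w}{b_{vw}}-\frac{\theta_w}{\theta_{w_*}}\,\frac{x_{w_*}}{b_{vw_*}}$$

is within $14$ of $Z'$, and we take $Z_v=Z'+\mathbb Rx_{w_*}$. ∎

### 4.3 Sparsification by a proximal map

Sampling the rows of $\Theta$ independently could produce an error of large energy. We instead apply the same map to all rows of $X$.

For a proper, lower semicontinuous convex function $\varphi$ on $\mathbb R^p$, let $\operatorname{prox}_\varphi(x)$ be the minimizer of $\frac12\|z-x\|^2+\varphi(z)$. This map is monotone and 1-Lipschitz, and $z=\operatorname{prox}_\varphi(x)$ holds exactly when $x-z\in\partial\varphi(z)$ [19].

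**Lemma 5.** *Let $X=KF$ and $\Psi=\operatorname{prox}_\varphi$. The matrix $E$ with rows $x_v-(\Psi(x_v)-\Psi(0))$ satisfies*

$$\operatorname{tr}E^TAE\le\|E\|_F\|F\|_F.$$

*Proof.* For $v\in V_0$ put $z_v=\Psi(x_v)$, $r_v=x_v-z_v$ and $M_v=\frac12\|r_v\|^2+\varphi(z_v)$. The subgradient inequality $\varphi(z_w)-\varphi(z_v)\ge r_v\cdot(z_w-z_v)$ rearranges to

$$\tfrac12\|r_w-r_v\|^2\le M_w-M_v+r_v\cdot(x_v-x_w).$$

Multiply by $\omega_{vw}$ and sum over $v,w\in V_0$. The rows of $E$ are $r_v-r_0$, so (1) and (2) give

$$\operatorname{tr}E^TAE\le\sum_{v\in V_0}r_v\cdot f_v=\sum_{v\in V}(r_v-r_0)\cdot f_v\le\|E\|_F\|F\|_F.\qquad∎$$

We need two Gaussian facts. Stein's identity [16] states that $\mathbb E[g\cdot h(g)]=\mathbb E\operatorname{div}h(g)$ for Lipschitz $h:\mathbb R^p\to\mathbb R^p$. Maurey's inequality [20] states that, for closed sets $\mathcal D$,

$$\mathbb E\exp\bigl(\operatorname{dist}(g,\mathcal D)^2/4\bigr)\le1/\Pr(g\in\mathcal D).$$

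**Lemma 6.** *Let $y_v\in\mathbb R^p$ for $v\in V_0$, and let $\mathcal A$ be a set of at most $n^2$ unit vectors. Suppose that, for each $v\in V_0$,*

$$\bar x_v=y_v+\sum_{a\in\mathcal A}\gamma_{va}a,\qquad\sum_a|\gamma_{va}|\le\Delta_v,\qquad\|x_v-\bar x_v\|=\rho_v.$$

*For every $\eta>0$ there are a random proximal map $\Psi$ and random numbers $m_v$ with the following properties. Almost surely, $\Psi(x_v)$ is a linear combination of at most $m_v$ vectors from $\{y_w\}\cup\mathcal A$. Moreover,*

$$\mathbb E\bigl[\|\Psi(x_v)-x_v\|^2+\eta^2m_v\bigr]\le C\bigl(\rho_v^2+\eta\Delta_v\sqrt{\log n}+\eta^2\log n\bigr). \tag{9}$$

*Proof.* Apply Lemma 3 to the points $y_v$, obtaining $\phi_v$ and $\mathcal C_v$. Put $\lambda=\sqrt{2\ln(4n^2(n+1))}$ and

$$\mathcal D_v=\mathcal C_v\cap\{\xi:\ |a\cdot\xi|\le\lambda\ \text{ for all }a\in\mathcal A\}.$$

A union bound gives $\Pr(g\in\mathcal D_v)\ge1/(2n+2)$. Define the polyhedral convex function

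$$\Phi(z)=\min\Bigl\{\sum_w\theta_w\phi_w+\lambda\sum_a|\gamma_a|:\ z=\sum_w\theta_wy_w+\sum_a\gamma_aa,\ \ \theta\ge0,\ \sum_w\theta_w=1\Bigr\},$$

with value $+\infty$ if no representation exists. Set

$$\Psi(x)=\operatorname{prox}_{2\eta\Phi}(x+\eta g).$$

This is the proximal map of $z\mapsto2\eta\Phi(z)-\eta g\cdot z$. Fix $v$ and write $z=\Psi(x_v)$.

*Number of terms.* Almost surely, $\operatorname{prox}_{2\eta\Phi}$ is differentiable at $x_v+\eta g$. Define $m_v$ as one plus the trace of its Jacobian there.

Take a minimizing representation of $z$ with the smallest number $m$ of nonzero coefficients. The perturbations of these coefficients that preserve $\sum_w\theta_w=1$ form a space of dimension $m-1$. Along them the cost is affine until a coefficient vanishes. No nonzero perturbation leaves $z$ unchanged. Otherwise optimality would make the cost constant along it, and we could move until one coefficient vanishes. The resulting changes of $z$ therefore span a space $\mathcal H$ of dimension $m-1$.

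The vector $\chi=x_v+\eta g-z$ is a subgradient of $2\eta\Phi$ at $z$. For small $h\in\mathcal H$, the difference $2\eta(\Phi(z+h)-\Phi(z))$ is at least $\chi\cdot h$ and at most a linear function of $h$. Hence it equals $\chi\cdot h$, and $\chi$ is also a subgradient at $z+h$. This means that

$$\operatorname{prox}_{2\eta\Phi}(x_v+\eta g+h)=z+h.$$

So the Jacobian is the identity on $\mathcal H$. By monotonicity its quadratic form is nonnegative, and thus $m\le m_v$. Stein's identity gives

$$\mathbb E[g\cdot(z-\bar x_v)]=\eta\,\mathbb E[m_v-1]. \tag{10}$$

*Error.* For $\xi\in\mathcal D_v$ we have $\Phi(z)\ge\phi_v+\xi\cdot(z-y_v)$ and $|\xi\cdot(\bar x_v-y_v)|\le\lambda\Delta_v$. Also $\Phi(\bar x_v)\le\phi_v+\lambda\Delta_v$. Therefore

$$\Phi(z)-\Phi(\bar x_v)\ge\xi\cdot(z-\bar x_v)-2\lambda\Delta_v.$$

Take for $\xi$ the point of $\mathcal D_v$ nearest to $g$, and let $\delta=\|g-\xi\|$. Comparing $z$ with $\bar x_v$ in the minimization that defines $\Psi(x_v)$ yields

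$$\tfrac12\|z-x_v\|^2+\eta g\cdot(z-\bar x_v)\le\tfrac12\rho_v^2+4\eta\lambda\Delta_v+2\eta\delta\,(\|z-x_v\|+\rho_v).$$

By Young's inequality,

$$\tfrac14\|z-x_v\|^2+\eta g\cdot(z-\bar x_v)\le\rho_v^2+4\eta\lambda\Delta_v+6\eta^2\delta^2 .$$

Maurey's and Jensen's inequalities give $\mathbb E\delta^2\le4\ln(2n+2)$. Taking expectations and using (10) proves (9). ∎

### 4.4 The coarse space

We first approximate a given family of solutions in the Frobenius norm.

**Lemma 7.** *For every nonzero $F\in\mathbb R^{n\times p}$ there are a matrix $P$, with at most $CkL$ columns and $Cn\log^2n$ nonzero entries, and a matrix $Y$, such that $E=KF-PY$ satisfies*

$$\|E\|_F\le CLt\sqrt{\log n}\,\|F\|_F,\qquad\operatorname{tr}E^TAE\le\|E\|_F\|F\|_F.$$

*Proof.* Let $X=KF$ and $\eta=Lt\|F\|_F/\sqrt n$. Take the numbers $b_{vw}$ of Lemma 4, which do not depend on $\Gamma$. By Lemma 2, Lemma 4(a) and Markov's inequality, some realization of $(\Gamma,\Theta)$ satisfies all three of

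$$\#\Gamma\le CkL,\qquad\|X-\Theta X\|_F\le C\eta\sqrt n,\qquad\sum_{v,w}|\Theta_{vw}|\,b_{vw}\le C\eta n\sqrt{\log n}. \tag{11}$$

Fix this realization, and take the spaces $Z_v$ of Lemma 4(b) for $\Gamma$.

Let $Q_v$ be the orthogonal projector onto $Z_v$. Put $\bar x_v=(\Theta X)_v$ and $y_v=Q_v\bar x_v$, so that

$$\bar x_v=y_v+\sum_{w\in\Gamma}\Theta_{vw}(I-Q_v)x_w.$$

Let $\mathcal A$ consist of the nonzero vectors $(I-Q_v)x_w$, for $v\in V$ and $w\in\Gamma$, normalized to unit length. Every $y_v$ and every element of $\mathcal A$ is a linear combination of at most $C\log n$ of the vectors $x_w$, $w\in\Gamma$.

Apply Lemma 6 with $\Delta_v=14\sum_w|\Theta_{vw}|b_{vw}$ for $v\in V$, and with $y_0=\bar x_0=0$ and $\Delta_0=\rho_0=0$. Sum (9) over $v\in V$ and add $n$ times the estimate for $v=0$. By (11), some realization of $\Psi$ satisfies

$$\sum_{v\in V}\Bigl(\|\Psi(x_v)-x_v\|^2+\|\Psi(0)\|^2+\eta^2(m_v+m_0)\Bigr)\le C\eta^2n\log n. \tag{12}$$

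Let $Y$ have rows $x_w$, $w\in\Gamma$. Express $\Psi(x_v)-\Psi(0)$ as a combination of at most $C(m_v+m_0)\log n$ of these rows, and place the coefficients in row $v$ of $P$. Then (12) bounds both the number of nonzeros and $\|E\|_F$. Lemma 5 gives the energy estimate. ∎

**Theorem 1.** *Let Assumption 1 hold. Let $0<t<\sigma_1$, $k=k(t)$ and $L=\ln(3n\sigma_1/t)$. There is a matrix $P$ of full column rank, with at most $CkL^2$ columns and at most $Cn\log^3n$ nonzero entries, with the following property. For every $f\in\mathbb R^n$ there is $y\in\operatorname{range}P$ such that $e=Kf-y$ satisfies*

$$\|e\|\le CL^2t\,\|f\|,\qquad e^TAe\le CL^3t\,\|f\|^2. \tag{13}$$

*If $A$ is symmetric, then also*

$$\|A^{-1}-P(P^TAP)^{-1}P^T\|\le CL^3t. \tag{14}$$

*Proof.* Let $\varepsilon=CLt\sqrt{\log n}\ge t$, with $C$ at least the constant of Lemma 7. Introduce the norm

$$\|e\|_*^2=\|e\|^2+\varepsilon\,e^TAe.$$

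Let $\mathcal F_0$ be the span of $k$ leading right singular vectors of $K$. For $f\perp\mathcal F_0$ we have $\|Kf\|\le t\|f\|$. Since $(Kf)^TAKf=f\cdot Kf$, it follows that $\|Kf\|_*\le2\varepsilon\|f\|$.

Suppose that $\mathcal F_i$ has dimension $p\ge1$, and let the columns of $F$ be an orthonormal basis of it. Lemma 7 gives $P_i$ and $E_i=KF-P_iY_i$. The quadratic form $z\mapsto\|E_iz\|_*^2$ on $\mathbb R^p$ has trace at most $2\varepsilon^2p$. So fewer than $p/2$ of its eigenvalues exceed $4\varepsilon^2$.

Let $\mathcal F_{i+1}$ be the image under $F$ of the span of the corresponding eigenvectors. For each $f\in\mathcal F_i$ orthogonal to $\mathcal F_{i+1}$, the vector $Kf$ lies within $2\varepsilon\|f\|$ of $\operatorname{range}P_i$ in the norm $\|\cdot\|_*$.

After $q\le1+\log_2k$ steps, $\mathcal F_q=\{0\}$. Form $P$ from the columns of $P_0,\dots,P_{q-1}$, deleting dependent columns. Its size is as stated. Any $f$ splits into $q+1$ orthogonal components of the kinds just treated. By the Cauchy–Schwarz inequality, some $y\in\operatorname{range}P$ satisfies

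$$\|Kf-y\|_*^2\le4\varepsilon^2(q+1)\|f\|^2.$$

Since $q+1\le C\log n\le CL$, this proves (13).

For symmetric $A$, Galerkin orthogonality gives

$$f^T\bigl(K-P(P^TAP)^{-1}P^T\bigr)f=\min_{y\in\operatorname{range}P}(Kf-y)^TA(Kf-y).$$

The matrix on the left is thus symmetric positive semidefinite, and (14) follows from (13). ∎

### 4.5 Quality of the preconditioners

**Lemma 8.** *For any two matrices $X,Y$ of the same size,*

$$d_\sigma(X^TX+\beta I,\ Y^TY+\beta I)\le2\ln\bigl(1+\|X-Y\|/\sqrt\beta\bigr).$$

*Proof.* The vectors $(Xu,\sqrt\beta u)$ and $(Yu,\sqrt\beta u)$ have lengths at least $\sqrt\beta\|u\|$. These lengths differ by at most $\|X-Y\|\|u\|$, and their squares are the two quadratic forms. ∎

**Theorem 2.** *Under the hypotheses of Theorem 1, there is a prolongator with at most $CkL^2$ columns and $Cn\log^3n$ nonzero entries for which the preconditioner (3)–(4) satisfies*

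$$d_\sigma(G,T)\le2\ln\Bigl(1+\frac{CL^3t}{\sqrt\beta}\Bigr)\qquad\text{for all }\beta>0.$$

*Conversely, every prolongator with fewer than $k$ columns, sparse or not, gives $d_\sigma(G,T)>\ln(1+t^2/\beta)$.*

*Proof.* For symmetric $A$, use (14). Otherwise apply Theorem 1 to $A^T$, which gives

$$\|K-K\Pi\|=\|(I-\Pi)K^T\|\le CL^2t.$$

In both cases Lemma 8 proves the upper bound.

If $P$ has fewer than $k$ columns, there is a unit vector $u\perp\operatorname{range}P$ with $\|Ku\|>t$. Then $u^TTu=\beta$, while $u^TGu>\beta+t^2$. ∎

**Theorem 3.** *Under the hypotheses of Theorem 1, let $t_j=4^jt$, and let $\ell\ge2$ satisfy $t_{\ell-1}<\sigma_1$. There are nested spaces $U_1\supseteq\dots\supseteq U_{\ell-1}$, each spanned by leading columns of a single matrix with at most $CnL^4$ nonzero entries, such that*

$$\dim U_j\le CL^3k(t_j),\qquad\|K-K_j\|\le CL^3t_j\qquad(1\le j<\ell). \tag{15}$$

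*If in addition $L^3t_{\ell-1}\le c\sqrt\beta$, then all $W_j$ are positive definite and*

$$d_\sigma(W_0,G^{-1})\le CL^3t/\sqrt\beta.$$

*Proof.* Construct the prolongator of Theorem 2 for each $t_i$, $1\le i<\ell$. Let $U_j$ be the sum of their ranges over $i\ge j$. List the columns from coarsest to finest and delete dependent ones. The error of either operator in (3) cannot increase when the space is enlarged. Since $\ell-1\le L$, this gives (15) and the count of nonzeros.

The inverse of $\mathcal E_j(G_{j+1}^{-1})$ is the restriction of $K_{j+1}^TK_{j+1}+\beta I$ to $U_j$. By Lemma 8, (S1), (15) and $K_0=K$,

$$d_\sigma\bigl(\mathcal E_j(G_{j+1}^{-1}),G_j^{-1}\bigr)\le\varepsilon_j:=CL^3t_j/\sqrt\beta.$$

Here $\varepsilon_{j+1}=4\varepsilon_j$, and all $\varepsilon_j\le1/50$ if $c$ is small enough.

Put $d_j=d_\sigma(W_j,G_j^{-1})$, so that $d_{\ell-1}=0$. If $d_{j+1}\le\varepsilon_{j+1}$, then (S1) and (S2) give

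$$d_\sigma(\mathcal E_j(W_{j+1}),G_j^{-1})\le5\varepsilon_j<0.4.$$

For $j\ge1$, (S3) shows that $W_j$ is positive definite and that $d_j\le50\varepsilon_j^2\le\varepsilon_j$. This closes the induction. At the finest level, $W_0=\mathcal E_0(W_1)$ is positive definite and $d_0\le5\varepsilon_0$. ∎

We add three remarks. First, (15) bounds $\|K_j-K_{j+1}\|$ by a geometric sequence that decreases by a factor of four toward the fine levels. This is the behavior that [1] identifies for geometric multigrid and examines numerically for AMG. Here it is available for every matrix satisfying Assumption 1.

Second, positive definiteness cannot replace the sign conditions. Let $n$ be large, let $k\le\sqrt n$, and let $M$ be an $n\times k$ matrix of signs. Take $A$ symmetric, with eigenvalue $1$ on a $k$-dimensional space containing the columns of $M$ and eigenvalue $n^2$ on its complement. For $t=n^{-2}$, estimate (13) would make $M$ the sign pattern of a product $PY$. By Warren's theorem [21], $m$ quadratic polynomials in $r$ variables have at most $(Cm)^r$ sign patterns. Prolongators with $N\le n$ columns and $z$ nonzeros therefore yield at most $n^{C(z+Nk)}$ of the $2^{nk}$ possible patterns. With $N=O(kL^2)$, some $M$ requires $z\ge cnk/\log n$.

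Third, Theorem 1 bounds the average row length of $P$, and individual rows may be long. Once the coarse Hessian and mass matrix have been formed and factored, applying $T^{-1}$ costs $O(n\log^3n+N^2)$ operations, where $N$ is the coarse dimension. No fine-level solve is needed. The corresponding cost with dense singular vectors is of order $nk$.

## 5 Examples

### 5.1 Varying coefficient and complex geometry

Consider $-\nabla\cdot(\kappa\nabla y)=u$ in dimension $d=2$ or $3$, with $\kappa\ge\kappa_0>0$. Use the $(2d+1)$-point scheme on any subset of the interior nodes of a uniform grid of width $h$ in the unit cube. Impose zero values at all other nodes. Assumption 1 holds, and

$$y^TAy\ge\kappa_0\,y^TA_0y, \tag{16}$$

where $A_0$ is the matrix for $\kappa=1$.

On the full grid, the eigenvalue of $A_0$ with index $m\in\{1,2,\dots\}^d$ is at least $4|m|^2$. By interlacing, on any subset of nodes at most $(2H)^{-d}$ eigenvalues lie below $H^{-2}$. On the orthogonal complement of their eigenvectors, (16) gives $\|Ay\|\ge\kappa_0H^{-2}\|y\|$. In the same way, $\sigma_1\le1/(4d\kappa_0)$.

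Let $h\le H\le1$ and $t=H^2/\kappa_0$. If $t\ge\sigma_1$, the zero space already has error at most $t$. Otherwise $k(t)\le(2H)^{-d}$ and $L\le C|\log h|$. Theorem 1 then gives $O(H^{-d}|\log h|^2)$ basis vectors, of which on average $O(|\log h|^3)$ are nonzero at a node, with

$$\|A^{-1}-P(P^TAP)^{-1}P^T\|\le C\kappa_0^{-1}H^2|\log h|^3 .$$

Consequently,

$$d_\sigma(G,T)\le\frac{CH^2|\log h|^3}{\kappa_0\sqrt\beta}. \tag{17}$$

None of these bounds depends on $\sup\kappa$, on the arrangement of the coefficient, or on the shape of the domain.

### 5.2 Convection and time dependence

Add a term $b\cdot\nabla y$ with $\nabla\cdot b=0$, discretized by upwinding with exact face fluxes. The added matrix has nonpositive off-diagonal entries and nonnegative row and column sums. So Assumption 1 and (16) remain valid.

The same bounds on dimension and sparsity follow, together with best approximation error $C\kappa_0^{-1}H^2|\log h|^2\|f\|$. Estimate (17) holds for the preconditioner that coarsens only the controls. All constants are independent of $b$.

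Implicit Euler time stepping for such operators gives a block bidiagonal space-time matrix that again satisfies Assumption 1, even when $\kappa$ and $b$ depend on time. Theorems 1–3 therefore also apply to distributed parabolic control, with $k(t)$ defined by the space-time solution operator.

## 6 Conclusions

For every nonsingular M-matrix that is diagonally dominant by rows and columns, a prolongator with $O(n\log^3n)$ nonzeros attains the accuracy and dimension of any truncated singular value decomposition of the inverse, up to powers of $L$. In the symmetric case this accuracy is attained by the Galerkin operator. The approximation hypothesis behind algebraic Hessian preconditioning can thus be met without assumptions on geometry, regularity or contrast.

Our construction uses global information about $A^{-1}$, and its bound on the dimension is useful only when $kL^2$ is small compared with $n$. We leave open whether such prolongators can be computed in nearly linear time, when their coarse matrices can also be sparse, and whether a Petrov–Galerkin version of (14) holds for nonsymmetric matrices.

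## References

1. Barker AT, Drăgănescu A. Algebraic multigrid preconditioning of the Hessian in PDE-constrained optimization. arXiv:2001.11533; 2020.
2. Drăgănescu A, Dupont TF. Optimal order multilevel preconditioners for regularized ill-posed problems. Math Comp. 2008;77.
3. Målqvist A, Peterseim D. Localization of elliptic multiscale problems. Math Comp. 2014;83.
4. Owhadi H. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. SIAM Rev. 2017;59.
5. Hou TY, Zhang P. Sparse operator compression of higher-order elliptic operators with rough coefficients. Res Math Sci. 2017;4.
6. Babuška I, Lipton R. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. Multiscale Model Simul. 2011;9.
7. Edelvik F, Görtz M, Hellman F, Kettil G, Målqvist A. Numerical homogenization of spatial network models. Comput Methods Appl Mech Engrg. 2024;418.
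8. Ma C. A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. Found Comput Math. 2026;26.
9. Hauck M, Ma C, Peterseim D. Local approximation of A-harmonic functions and the super-localization conjecture. arXiv:2610.25230; 2026.
10. Chung ET, Efendiev Y, Leung WT. Constraint energy minimizing generalized multiscale finite element method. Comput Methods Appl Mech Engrg. 2018;339.
11. Hu X, Vassilevski PS. Modifying AMG coarse spaces with weak approximation property to exhibit approximation in energy norm. arXiv:1906.08186; 2019.
12. Lyons T, Sullivan D. Function theory, random paths and covering spaces. J Differential Geom. 1984;19.
13. Drineas P, Mahoney MW, Muthukrishnan S. Relative-error CUR matrix decompositions. SIAM J Matrix Anal Appl. 2008;30.
14. Kato T. Schrödinger operators with singular potentials. Israel J Math. 1972;13.
15. Aurenhammer F, Hoffmann F, Aronov B. Minkowski-type theorems and least-squares clustering. Algorithmica. 1998;20.
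16. Stein CM. Estimation of the mean of a multivariate normal distribution. Ann Statist. 1981;9.
17. Zou H, Hastie T, Tibshirani R. On the "degrees of freedom" of the lasso. Ann Statist. 2007;35.
18. Oymak S, Hassibi B. Sharp MSE bounds for proximal denoising. Found Comput Math. 2016;16.
19. Moreau JJ. Proximité et dualité dans un espace hilbertien. Bull Soc Math France. 1965;93.
20. Maurey B. Some deviation inequalities. Geom Funct Anal. 1991;1.
21. Warren HE. Lower bounds for approximation by nonlinear manifolds. Trans Amer Math Soc. 1968;133.
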